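# The Rate-Distortion-Deception Tradeoff up to a Vanishing Term for Locally Smooth Sources under Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate-distortion-deception (RDD) function $R_Y(D,P)$ is the least rate at which a source can be reproduced with distortion $D$ while the reconstructed letters stay, on average, within divergence $P$ of a target distribution. We determine the optimal cost of a block of $n$ letters, measured as the entropy of the message given the common randomness, up to a term that tends to zero. We assume squared error, finite fourth moments, and a source with a positive $C^1$ density on some ball. The target may be discrete, continuous or singular. At positive rates and non-minimal distortions, when the deception constraint is active or $P=0$, the cost is
$$nR_Y(D,P)+\tfrac12\ln(2\pi nV)-\gamma+\Delta+o(1)\quad\text{nats}.$$
Here $\gamma$ is Euler's constant, and $V$ and $\Delta$ are explicit functionals of the optimal test channel. The term $\Delta$ is zero for targets with a density and strictly positive for targets with finite support.

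## I. Introduction

Shannon's theory of lossy compression [1] identifies the smallest rate compatible with a given fidelity. This rate is a limit over long blocks. The additional cost at a finite blocklength is called the redundancy.

Blau and Michaeli [2] added a perception constraint, which keeps the law of the reconstruction close to that of the source. A coding theorem with unlimited common randomness is proved in [3], and [4] examines when that randomness can be dropped. The works [5]–[7] treat sequence-level constraints with limited common randomness.

Akkoc, Liyanaarachchi, Ulukus and Yener [8] replace the source law in the perception constraint by an arbitrary target, and call the result a deception constraint. Their main theorem identifies the optimal rate as the RDD function. Its proof, based on the strong functional representation lemma [9], places the redundancy of a block between $0$ and $\ln n+O(1)$.

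Finer results exist for related problems. With a distortion constraint alone, logarithmic redundancy terms are obtained in [10]. Fan [11] finds the coefficient of $\ln n$ on general alphabets under regularity conditions, and this is the closest result to ours. For exact simulation of a memoryless channel, [12] and [13] find the coefficient of $\ln n$, and [14] characterizes the one-shot cost up to an additive constant. The best constant in a one-shot bound depending only on mutual information is given in [15]. These results do not identify the constant term for a given source and target.

In this work, we find that constant for squared error, locally smooth sources and general targets, under the moment and regime conditions of Section II. Three points need attention.

- *Every codebook must be compared with a random one.* Euler's constant is familiar from random quantization [16], but a union bound gives a converse with $1$ in place of $\gamma$. For spherical caps in dimension $n$, [17] proves a related comparison for antipodal families of $e^{o(\sqrt n)}$ caps. We need exponentially many codewords and no symmetry.
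- *The code must reweight the memoryless test channel.* We do so at the scale of the central limit theorem, while keeping every single-letter joint law exactly optimal.
- *The target limits the reweighting.* Some fluctuations of the source cannot be followed by the composition of the codeword. They produce the term $\Delta$, which we compute in closed form.

The achievability proof uses the Poisson functional representation of [9]. The conditional variance $V$ already appears in [11], [13]. Our comparison argument is motivated by the invariance of exponential Poisson processes in competing particle systems [18] and by Talagrand's positivity principle [19], though it uses neither result.

## II. Problem Formulation

The source $X^n$ is i.i.d. with law $P_X$ on $\mathbb R^k$. The target is a law $P_Y$ on $\mathbb R^k$, and $d(x,y)=|x-y|^2$.

**Definition 1.** A code consists of common randomness $U$ independent of $X^n$, a message $M=f(X^n,U)\in\mathbb N_0$, and a reconstruction $\hat X^n=g(M,U)$. Let $L_n(D,P)$ be the infimum of $H(M|U)$ over codes with
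$$\frac1n\sum_{i=1}^n\mathbb E\,d(X_i,\hat X_i)\le D,\qquad \frac1n\sum_{i=1}^nD_{KL}(P_{\hat X_i}\|P_Y)\le P.\tag{1}$$

These are the codes and constraints of [8]. The RDD function is the convex function
$$R_Y(D,P)=\inf\{I(X;\hat X):\ \mathbb E\,d(X,\hat X)\le D,\ D_{KL}(P_{\hat X}\|P_Y)\le P\},\tag{2}$$
with $\inf\emptyset=\infty$. The main theorem of [8] says that $\inf_nL_n(D,P)/n=R_Y(D,P)$.

**Assumption A.** Both $P_X$ and $P_Y$ have finite fourth moments. On some open ball, $P_X$ has a positive, continuously differentiable density $p$.

**Definition 2.** The pair $(D,P)$ is in the *tradeoff regime* if

- $R_Y(D,P)>0$;
- $R_Y(D',P)<\infty$ for some $D'<D$;
- either $P=0$, or $R_Y(D,P')<R_Y(D,P)$ for some $P'>P$.

From now on, Assumption A holds, $(D,P)$ is in the tradeoff regime, and $R=R_Y(D,P)$.

**Lemma 1.** *The infimum in (2) is attained. Let $\mu$ be a minimizing joint law and $Q$ its second marginal.*

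*(a) The laws $Q$ and $P_Y$ have the same null sets. The density of $\mu$ with respect to $P_X\times Q$ is $e^{\imath}$, where $\imath(x,y)=\lambda\,x\cdot y-a(x)-b(y)$ and $\lambda>0$.*

*(b) The number $V=\mathbb E_\mu\operatorname{Var}(\imath(X,\hat X)\,|\,\hat X)$ lies in $(0,\infty)$.*

*(c) There is $\beta>0$ such that every law $\mu'$ feasible in (2), with finite mutual information and second marginal $Q'$, satisfies*
$$\mathbb E_{\mu'}\imath\ge R+\beta D_{KL}(Q'\|Q).\tag{3}$$

To define $\Delta$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. Let $L_0^2$ be the subspace of zero-mean functions of $X$. Put
$$\jmath=\frac{\imath-\mathbb E[\imath|\hat X]}{\sqrt V},\qquad \mathcal N=\{u\in L_0^2:\mathbb E[u|\hat X]=0\}.$$
Let $\rho$ be the norm of the orthogonal projection of $\jmath$ onto $\mathcal N$. If $\rho=0$, set $\Delta=0$. Otherwise write the projection as $\rho u_0$ and set
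$$\xi=1+\sup_{u\in L_0^2,\ \|u\|\le1}\left\{\frac{\langle u,u_0\rangle^2}{\rho^2}-\frac{2\langle u,u_0\rangle\langle u,\jmath\rangle}{\rho}-\big\|\mathbb E[u|\hat X]\big\|^2\right\},\tag{4}$$
$$\Delta=\frac12\ln(\rho^2\xi)+\frac1{2\xi}.\tag{5}$$

**Lemma 2.** *We have $0\le\Delta\le\rho^2/2<1/2$. If $P_Y$ has a nonzero absolutely continuous part, then $\Delta=0$. If $P_Y$ has finite support, then $\Delta>0$.*

Lemmas 1 and 2 are proved in Appendices A and B. We can now state the main result.

**Theorem 1.** *Under squared error and Assumption A, for every $(D,P)$ in the tradeoff regime,*
$$L_n(D,P)=nR_Y(D,P)+\frac12\ln(2\pi nV)-\gamma+\Delta+o(1),\tag{6}$$
*where $\gamma=0.5772\ldots$ is Euler's constant. This cost is achieved by codes in which every pair $(X_i,\hat X_i)$ has law exactly $\mu$.*

The converse is proved in Appendix C and the achievability in Appendix D.

**Remark 1.** Taking $P_Y=P_X$ gives the same expansion for rate-distortion-perception coding under (1), including perfect per-letter perception.

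The next three sections evaluate (6).

## III. Gaussian Source – Binary Target

Let $X\sim\mathcal N(0,1)$, let $P_Y$ be uniform on $\{-1,1\}$, and take $P=0$. The tradeoff regime is $2-2\sqrt{2/\pi}<D<2$. By convexity we may choose $\mu$ symmetric. Then
$$\imath(x,y)=\lambda xy-\ln\cosh\lambda x,\qquad D=2-2\,\mathbb E[X\tanh\lambda X].$$
Here $\mathbb E[\imath|\hat X]=R$, so $V=\operatorname{Var}\imath$. The function $\mathbb E[\jmath|X]$ is even and therefore belongs to $\mathcal N$. Hence $\rho^2=\operatorname{Var}(\mathbb E[\imath|X])/V$, and (4) gives $\xi=\max\{1,\rho^{-2}-1\}$. Thus
$$\Delta=\begin{cases}\dfrac12\ln(1-\rho^2)+\dfrac{\rho^2}{2(1-\rho^2)},&\rho^2\le\frac12,\\[2mm] \dfrac12+\ln\rho,&\rho^2>\frac12.\end{cases}$$

## IV. Scalar Gaussian Source

Let the source and the target be nondegenerate Gaussians. Replacing a feasible pair by a jointly Gaussian one with the same first two moments preserves the distortion. It increases neither the mutual information nor the divergence. So, as in [8], we may take $\mu$ Gaussian.

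After standardization, $X=r\hat X+\sqrt{1-r^2}\,N$, where $N$ is standard normal and independent of $\hat X$. Then $\imath=R+(X^2-N^2)/2$ and $1-r^2=e^{-2R}$, which give $V=r^2-r^4/2$. By Lemma 2, throughout the tradeoff regime,
$$L_n(D,P)=nR+\frac12\ln\big(\pi n(1-e^{-4R})\big)-\gamma+o(1).$$
Up to $o(1)$, the redundancy depends on the means, the variances, $D$ and $P$ only through the rate.

## V. Vector Gaussian Source

For nondegenerate Gaussian vectors, $\mu$ may again be taken Gaussian. Let $r_1,\dots,r_k$ be its canonical correlations. The information density is a sum of independent scalar terms. In the tradeoff regime, this gives
$$L_n(D,P)=nR+\frac12\ln\Big(\pi n\sum_{j=1}^k r_j^2(2-r_j^2)\Big)-\gamma+o(1).$$
The source and target covariance matrices need not commute.

## VI. Conclusion

Under squared error and Assumption A, we refined the RDD coding theorem in the tradeoff regime to an expansion with vanishing error per block. Its constant term separates targets with a density from finite targets.

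The converse differentiates with respect to the source, so it does not cover purely discrete sources. We also do not treat an inactive deception constraint with $P>0$, or give a rate for the $o(1)$ term.

## Appendix A: Proof of Lemma 1

In all appendices, $C$ and $c$ are positive constants that do not depend on $n$ or on the code.

The feasible laws form a weakly compact set, and mutual information is lower semicontinuous. Hence a minimizer $\mu$ exists.

Suppose $P>0$. Take a law of finite information that is feasible for $(D',P)$, and mix it with a small multiple of $P_X\times P_Y$. This shows that $R_Y$ is finite near $(D,P)$, so it has a subgradient $(-\lambda/2,-\beta)$ there. Definition 2 gives $\beta>0$. Thus $\mu$ minimizes
$$J=I(X;\hat X)+\tfrac\lambda2(\mathbb E\,d-D)+\beta\big(D_{KL}(P_{\hat X}\|P_Y)-P\big),$$
and the minimum is $R$. If $P=0$, the same holds among couplings of $P_X$ and $P_Y$, and we set $\beta=1$.

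In both cases $\lambda>0$, since otherwise $J(P_X\times Q)\le0$. Therefore $\mu$ meets both constraints with equality.

*Part (a).* Suppose that $P>0$ and that $Q(A)=0<P_Y(A)$ for a bounded set $A$. Giving weight $\epsilon$ to $P_X\times P_Y(\cdot|A)$ changes $J$ by at most $\beta\epsilon\ln\epsilon+O(\epsilon)$. This is negative for small $\epsilon$, a contradiction. So $Q$ and $P_Y$ are equivalent.

We use the structure theorem of entropic optimal transport [20]. It states that, for a nonnegative cost $c_0$ integrable under $P_X\times Q$, the coupling minimizing $I+\mathbb E c_0$ has density $\exp(\varphi(x)+\psi(y)-c_0(x,y))$, with $\varphi,\psi$ real-valued. Taking $c_0=\lambda d/2$ gives the form of $\imath$.

*Part (b).* By normalization we may take
$$a(x)=\ln\int e^{\lambda x\cdot y-b(y)}Q(dy),\qquad b(y)=\ln\int e^{\lambda x\cdot y-a(x)}P_X(dx).$$
The convex function $a$ is finite on the ball of Assumption A, and hence real-analytic there. Its Hessian $\lambda^2\operatorname{Cov}(\hat X|X=x)$ is nonzero, because $Q$ is not a point mass. So $\imath(\cdot,y)$ is nonconstant on every smaller ball, and $V>0$.

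Restricting the two integrals to bounded sets gives $\imath\le C(1+|x|)(1+|y|)$. Also $\mu(\imath<-t)\le e^{-t}$. It therefore suffices to show that $Q$ has a finite fourth moment. This is clear if $P=0$.

For $P>0$, put $q=dQ/dP_Y$. Perturb $\mu$ to $(1+\epsilon r)\mu$, where $r$ is bounded and $\mathbb E[r|X]=0$. Stationarity of $J$ shows that $\imath+\lambda d/2+\beta\ln q$ is a function $\alpha(x)$. Jensen's inequality applied to
$$e^{-\alpha(x)}=\int e^{-\lambda d(x,y)/2}q(y)^{-\beta}Q(dy)$$
gives $\alpha(x)\le C(1+|x|^2)$. On $\{q\ge1\}$ we thus have $\lambda d/2\le C(1+|X|^2)+\imath^-$, which is square integrable. On $\{q<1\}$ we have $Q\le P_Y$. The fourth moment is therefore finite.

*Part (c).* By (a), $\mu'\ll\mu$. Along $(1-\epsilon)\mu+\epsilon\mu'$, the integrands defining the information and the divergence are convex in $\epsilon$. By monotone convergence of the difference quotients, the right derivatives at zero are
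$$\mathbb E_{\mu'}\imath-R\qquad\text{and}\qquad D_{KL}(Q'\|P_Y)-D_{KL}(Q'\|Q)-P,$$
both in $[-\infty,\infty)$. The derivative of $J$ is nonnegative and $\mu'$ is feasible. This gives (3). ∎

## Appendix B: Proof of Lemma 2 and a Gaussian Lemma

On $L_0^2$, define the bilinear form
$$\Sigma(u,v)=\mathbb E\operatorname{Cov}(u,v|\hat X)-\langle u,\jmath\rangle\langle v,\jmath\rangle.$$
The number $\Sigma(u,u)$ is the squared distance from $u$ to the span of $\jmath$ and the functions of $\hat X$. If it is zero, then $u(x)=\alpha\imath(x,y)+\phi(y)$ holds $P_X\times Q$-a.e. Comparing two values of $y$ gives $\alpha=0$, and then $u=0$. Hence $0<\Sigma(u,u)\le\|u\|^2$ for $u\ne0$.

Let $\rho>0$. Then $\Sigma(u_0,u_0)=1-\rho^2$, so $\rho<1$. Formula (4) can be rewritten as
$$\xi=\max\Big\{1,\ \sup_{\|u\|=1}\big[\Sigma(u,u)+\rho^{-2}\Sigma(u,u_0)^2\big]\Big\}.\tag{7}$$
The choice $u=u_0$ and the Cauchy–Schwarz inequality give $\max\{1,\rho^{-2}-1\}\le\xi\le\rho^{-2}$. Since (5) increases in $\xi\ge1$, substituting these bounds yields $0<\Delta\le\rho^2/2$.

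Suppose $P_Y$ has a nonzero absolutely continuous part, and let $u\in\mathcal N$. The Laplace transform of $ue^{-a}P_X$ converges absolutely and vanishes on a set of positive Lebesgue measure. Analyticity and uniqueness of Laplace transforms give $u=0$. Thus $\rho=0$.

Suppose $P_Y$ has finite support and $\rho=0$. Then $\mathbb E[\jmath|X]$ is a linear combination of the functions $x\mapsto\mu(y|x)$. It follows that the entropy of $\mu(\cdot|x)$ is also such a combination. By analyticity, this identity holds for all $x\in\mathbb R^k$. Take $x=\tau v$, where the numbers $v\cdot y$ are distinct, and let $\tau\to\infty$. For some $\delta>0$, the entropy has exact order $\tau e^{-\delta\tau}$, whereas the linear combination is a constant plus $O(e^{-\delta\tau})$. This is a contradiction. ∎

Both halves of Theorem 1 use the next lemma. We write $\mathsf n_\Sigma$ for the centered Gaussian density with covariance $\Sigma$.

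**Lemma 3.** *Let $Z_\infty$ be standard normal in a finite-dimensional Euclidean space $W$. Let $0\prec\Sigma\preceq I$, and let $u_0$ be a unit vector with $\langle u_0,\Sigma u_0\rangle=1-\rho^2$, where $\rho>0$. Put*
$$\Xi=\Sigma+\rho^{-2}\Sigma u_0u_0^{T}\Sigma,\qquad K_w(s)=e^{-\langle w,u_0\rangle^2/(2\rho^2)}\,\frac{\mathsf n_\Sigma(s-w)}{\mathsf n_I(s)}.$$
*Let $\xi_W=\max\{1,\lambda_{\max}(\Xi)\}$, and let $\Delta_W$ be (5) with $\xi_W$ in place of $\xi$. There is a centered, possibly degenerate, Gaussian law $\nu$ for which $A=\int K_w\,\nu(dw)$ satisfies*
$$-\mathbb E\ln A(Z_\infty)=\Delta_W,\qquad \mathbb E\,\frac{K_w(Z_\infty)}{A(Z_\infty)}\le1\quad\text{for all }w\in W.$$

*Proof.* We have $\Xi^{-1}=\Sigma^{-1}-u_0u_0^T$ and $\det\Xi=\rho^{-2}\det\Sigma$. With $w'=\Xi\Sigma^{-1}w$, completing the square gives
$$K_w(s)=\rho^{-1}e^{-\langle s,u_0\rangle^2/2}\,\mathsf n_\Xi(s-w')/\mathsf n_I(s).$$
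Choose $\nu$ so that $w'$ has covariance $(I-\Xi)_+$, the positive part of $I-\Xi$. Since $\Xi$ is a rank-one perturbation of $\Sigma$, at most one of its eigenvalues exceeds one. With $v$ a unit eigenvector for the largest eigenvalue,
$$A(s)=(\rho^2\xi_W)^{-1/2}\exp\Big(-\tfrac12\langle s,u_0\rangle^2+\tfrac12(1-\xi_W^{-1})\langle s,v\rangle^2\Big).$$
This proves the first claim. The second expectation equals
$$\sqrt{\xi_W}\int\mathsf n_\Xi(s-w')\,e^{-(1-\xi_W^{-1})\langle s,v\rangle^2/2}\,ds.$$
It is largest at $w'=0$, where it equals one. ∎

## Appendix C: Proof of Theorem 1, Converse

Write $P_y(dx)=e^{\imath(x,y)}P_X(dx)$ and $\imath_n=\sum_i\imath(x_i,y_i)$. Let $\mathbb E_{y^n}$ denote expectation under $\prod_iP_{y_i}$. Fix a closed ball $B$ inside the ball of Assumption A.

Take codes satisfying (1) with $H(M|U)\le L_n+1/n$. By Appendix D, which does not use the converse, $H(M|U)\le nR+\frac12\ln n+C$. Put $p_m=\mathbb P(M=m|U)$ and
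$$S=\ln p_M+\imath_n(X^n,\hat X^n)+\tfrac12\ln(2\pi nV).$$
The average of the laws of $(X_i,\hat X_i)$ is feasible in (2) and has information at most $H(M|U)/n$. Let $\bar Q_n\ll Q$ be its second marginal. By (3),
$$H(M|U)\ge nR+\tfrac12\ln(2\pi nV)-\mathbb ES+\beta nD_{KL}(\bar Q_n\|Q).\tag{8}$$
We must show that $\limsup\mathbb ES\le\gamma-\Delta$.

### 1) A bound up to a constant

The conditional divergence of the law of $X^n$ given $(M,U)$ from $\prod_iP_{\hat X_i}$ equals $H(M|U)-\mathbb E\imath_n=O(\ln n)$. By data processing, an event of probability $O(e^{-cn})$ under the latter law has true probability $O(\ln n/n)$. Apply Hoeffding's inequality to $\sum_iu(X_i)$, both under that law and under $P_X^n$. For bounded $u$ and $\delta>0$, we get
$$\mathbb P\Big(\Big|\frac1n\sum_i\int u\,dP_{\hat X_i}-\int u\,dP_X\Big|>\delta\Big)=O\Big(\frac{\ln n}n\Big).\tag{9}$$

Let $\mathcal G=\{y:P_y(B)\ge P_X(B)/2\}$. Comparing $B$ with a slightly larger ball gives $P_y(B)\le Ce^{-c|y|}$, so $\mathcal G$ is bounded. It follows that the density of $P_y$ on $B$ is bounded below, uniformly over $y\in\mathcal G$. Since $\lambda x\cdot y-a(x)$ is continuous and nonconstant on $B$ for every $y$, compactness gives, for each $T$,
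$$1-\Big|\int e^{\mathrm i\theta\imath(x,y)}P_y(dx)\Big|^2\ge c_T\theta^2\qquad(y\in\mathcal G,\ |\theta|\le T).\tag{10}$$

By (9) with $u=1_B$, a fraction at least $P_X(B)/4$ of the letters of $\hat X^n$ lie in $\mathcal G$, except with probability $O(\ln n/n)$.

Esseen's inequality [21] bounds the probability of any unit interval by $C\int_{-1}^1|\varphi|$, where $\varphi$ is the characteristic function. For a codeword with this many letters in $\mathcal G$, (10) then bounds the probability that $\imath_n$ lies in a unit interval, under $\prod_iP_{y_i}$, by $C/\sqrt n$. Changing measure and summing over codewords gives
$$\mathbb P(S>t)\le Ce^{-t}+C\min\{\ln n/n,\ \sqrt n\,e^{-t}\}.\tag{11}$$
Hence $S^+$ is uniformly integrable. By (8), $nD_{KL}(\bar Q_n\|Q)\le C$.

### 2) Typical codewords

Let $0\le\phi\in L^1(Q)$. For bounded $\psi$ we have $\int\psi\,d\bar Q_n\le D_{KL}(\bar Q_n\|Q)+\int(e^\psi-1)\,dQ$. Take $\psi=K\min(\phi/n,1)$, multiply by $n/K$, and let $n\to\infty$ and then $K\to\infty$. This gives
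$$\limsup_n\mathbb E\min\Big\{1,\frac1n\sum_i\phi(\hat X_i)\Big\}\le\limsup_n\int\min(\phi,n)\,d\bar Q_n\le\int\phi\,dQ.$$

The functions $y\mapsto\int u\,dP_y$, with $u$ bounded, are dense in $L^1(Q)$. Indeed, if a bounded $\psi$ annihilates them, the Laplace transform of $\psi e^{-b}Q$ vanishes on a ball, so $\psi=0$. Combining these facts with (9), we obtain
$$\frac1n\sum_i\phi(\hat X_i)\to\int\phi\,dQ\quad\text{in probability, for every }\phi\in L^1(Q).\tag{12}$$

Fix $\epsilon>0$. If $\rho>0$, use (7) to choose $W=\operatorname{span}(u_0,u)\subset L_0^2$ so that the restriction of $\Sigma$ has $\Delta_W>\Delta-\epsilon$. Take $A$ from Lemma 3. Multiply $1/A$ by a smooth cutoff equal to one on a large ball, add a small $\zeta>0$, and divide by $1+\zeta$. Since $\mathbb EK_w(Z_\infty)\le1$, the resulting function $\Phi$ satisfies
$$\mathbb E\ln\Phi(Z_\infty)>\Delta-2\epsilon,\qquad e^{-\langle w,u_0\rangle^2/(2\rho^2)}\int\Phi(s)\,\mathsf n_\Sigma(s-w)\,ds\le1\quad(w\in W).\tag{13}$$
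The function $\ln\Phi$ and its derivatives are bounded. Let $Z\in W$ be given by $\langle Z,v\rangle=n^{-1/2}\sum_iv(X_i)$ for $v\in W$. If $\rho=0$, take $W=\{0\}$ and $\Phi=1$.

Fix a nonzero smooth function $\chi\ge0$ supported in the interior of $B$. Set
$$\kappa(y)=\int\chi\,|\nabla_x\imath(x,y)|^2\,P_y(dx),\qquad\kappa=\int\kappa(y)\,Q(dy)\in(0,\infty).$$
By (12) and a diagonal argument, there are sets $\mathcal T_n$ with $\mathbb P(\hat X^n\in\mathcal T_n)\to1$ and the following property. For each function of $y$ listed below, its empirical average converges to its $Q$-mean, uniformly on $\mathcal T_n$.

- The functions $1_{\mathcal G}$, $\kappa(y)$, and $(1+|y|)^21\{|y|\ge j\}$ for $j=0,1,\dots$
- The covariances under $P_y$ of the vector formed by $\jmath$ and a basis of $W$.
- The second moments of that vector, centered under $P_y$, on the event that its norm exceeds $j$, for $j=1,2,\dots$

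Discarding a $Q$-null set, we also require $\int u_0\,dP_{y_i}=0$ for every letter when $\rho>0$.

For functions of $x^n$, define
$$\mathcal LF=\frac1{\kappa n}\sum_i\frac{\operatorname{div}_i\big(\chi(x_i)p(x_i)\nabla_iF\big)}{p(x_i)},\qquad\Gamma(F,F')=\frac1{\kappa n}\sum_i\chi(x_i)\,\nabla_iF\cdot\nabla_iF'.$$
Terms with $x_i\notin B$ are zero. Under $P_X^n$, integration by parts gives $\mathbb E[F'\mathcal LF]=-\mathbb E\,\Gamma(F,F')$.

For $y^n\in\mathcal T_n$, the quantities $\Gamma(\imath_n,\imath_n)$ and $\mathcal L\imath_n$ are uniformly bounded. Under $\mathbb E_{y^n}$ they are sums of independent terms. Their means are $\pm(\kappa n)^{-1}\sum_i\kappa(y_i)\to\pm1$, and their variances are at most $Cn^{-2}\sum_i(1+|y_i|)^4\to0$. Put
$$\varepsilon=|\Gamma(\imath_n,\imath_n)-1|+|\mathcal L\imath_n+1|+n^{-1/2}.$$

### 3) A local limit estimate

Let $\phi\ge0$ be continuous, with exponential decay at both ends. We claim that, uniformly in $y^n\in\mathcal T_n$ and $r\in\mathbb R$,
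$$\sqrt{2\pi nV}\;\mathbb E_{y^n}\big[\Phi(Z)\,\phi(\imath_n+r+\ln\Phi(Z))\big]\le\int\phi+o(1),\tag{14}$$
$$\sqrt n\;\mathbb E_{y^n}\big[\varepsilon\,\phi(\imath_n+r)\big]=o(1).\tag{15}$$

We follow the usual Fourier proof of the local limit theorem [22]. Take arbitrary sequences $y^n\in\mathcal T_n$ and $r_n$. Along a subsequence,
$$z_n=-(\mathbb E_{y^n}\imath_n+r_n)/\sqrt{nV}\to z\in[-\infty,\infty].$$
Let $G=n^{-1/2}\sum_i\jmath(X_i,y_i)$. Let $Z^\circ$ be the vector $(Z,\Gamma(\imath_n,\imath_n),\mathcal L\imath_n)$ minus its mean. By Lindeberg's theorem, $(G,Z^\circ)$ has a Gaussian limit in which $G$ is standard normal. For finite $z$, the conditional law of the limit of $Z^\circ$ given $G=z$ is
$$\nu_z=\mathcal N(zc_W,\Sigma)\times\delta_0\times\delta_0,$$
where $c_W$ is the projection of $\jmath$ onto $W$.

Apply $1-\cos(s+t)\ge\frac12(1-\cos s)-\frac12t^2$ to the symmetrized summands. With (10), this gives, for each fixed $v$,
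$$\big|\mathbb E_{y^n}e^{\mathrm i\theta G+\mathrm iv\cdot Z^\circ}\big|\le C_ve^{-c'_T\theta^2}\qquad(|\theta|\le T\sqrt{nV}).$$
If $\phi_1$ is integrable and its Fourier transform has compact support, Fourier inversion gives
$$\sqrt{2\pi nV}\,\mathbb E_{y^n}\big[\phi_1(\imath_n+r_n)e^{\mathrm iv\cdot Z^\circ}\big]=\frac1{\sqrt{2\pi}}\int\hat\phi_1\Big(\frac\theta{\sqrt{nV}}\Big)e^{-\mathrm i\theta z_n}\,\mathbb E_{y^n}e^{\mathrm i\theta G+\mathrm iv\cdot Z^\circ}\,d\theta.$$
By dominated convergence, this tends to $e^{-z^2/2}\int\phi_1\cdot\int e^{\mathrm iv\cdot w}\nu_z(dw)$. For infinite $z$ the limit is zero, by the Riemann–Lebesgue lemma.

Choose such a function $\phi_0$ with $\phi_0(s)\ge c/(1+s^2)$. A sum of two shifted Fejér kernels will do. Apply the last limit to $\phi_1(s)=\phi_0(s)e^{\mathrm i\theta's}$ for every $\theta'$. By Lévy's continuity theorem, the law of $(\imath_n+r_n,Z^\circ)$, weighted by $\sqrt{2\pi nV}\phi_0$, converges weakly to $e^{-z^2/2}\phi_0(s)\,ds\times\nu_z$. This proves (15).

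The test functions in (14), divided by $\phi_0$, form a bounded equicontinuous family indexed by $w_n=\mathbb E_{y^n}Z$. So the left side of (14) tends to zero if $z$ is infinite. Otherwise it equals
$$e^{-z^2/2}\int\phi\cdot\int\Phi(s)\,\mathsf n_\Sigma(s-w_n-zc_W)\,ds+o(1).$$
When $\rho>0$ we have $\langle w_n+zc_W,u_0\rangle=\rho z$, and (13) gives (14). When $\rho=0$, (14) is immediate.

### 4) Competing codewords are not negatively correlated

For each $n$, take finitely many codewords $y_m^n\in\mathcal T_n$ and weights $p_m>0$ with $\sum_mp_m\le1$. In this step and the next, expectations are under $P_X^n$. Write $\imath_{n,m}$ and $\varepsilon_m$ for the quantities belonging to $y_m^n$.

Define $\tilde Z$ like $Z$, with an orthonormal basis of $W$ replaced by smooth zero-mean $L^2$ approximations. Put
$$s_m=\ln p_m+\imath_{n,m}+\tfrac12\ln(2\pi nV)+\ln\Phi(\tilde Z),\qquad q_{lm}=\Gamma(\imath_{n,l},\imath_{n,m}).\tag{16}$$
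On $B$, the gradient of $\imath(\cdot,y)$ is $O(1+|y|)$, and its higher derivatives are bounded. The first two derivatives of $\ln\Phi(\tilde Z)$ in $x_i$ are $O(n^{-1/2})$. Since $\sum_i(1+|y_{m,i}|)^2\le Cn$, we have the uniform bounds
$$|q_{lm}|\le C,\qquad|\mathcal Lq_{lm}|+\Gamma(q_{lm},q_{lm})\le C/n,$$
$$|\Gamma(s_l,s_m)-q_{lm}|\le Cn^{-1/2},\qquad|\mathcal Ls_m+1|+|\Gamma(s_m,s_m)-1|\le C\varepsilon_m\le C.$$

Fix $\delta\in(0,1)$. A change of measure in (14) and (15), with the boundedness of $\ln\Phi$, gives
$$\mathbb E\sum_me^{s_m-\delta|s_m|}=O(1),\qquad\mathbb E\sum_m\varepsilon_me^{s_m-\delta|s_m|}=o(1).\tag{17}$$
Let $\theta=1+\delta$. By (17), $\mathbb P(\max_ms_m>K)\le Ce^{-(1-\delta)K}$ for $K>0$. Using (17) on the complementary event, we see that $N_0=\sum_me^{\theta s_m}$ is tight, and that $N_1=\sum_m\varepsilon_me^{\theta s_m}\to0$ in probability.

With $\sigma(s)=1/(1+e^{-s})$, define
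$$T_{lm}=\sigma\big(-n^{1/4}(q_{lm}+2\delta)\big)\,e^{\theta(s_l+s_m)},\qquad N=\sum_{l\ne m}T_{lm}.$$
We have $\mathcal Le^F=e^F(\mathcal LF+\Gamma(F,F))$, and the first two derivatives of $\ln\sigma$ are bounded. Therefore
$$\mathcal LT_{lm}\le\big[-2\theta+2\theta^2(1+q_{lm})+C(\varepsilon_l+\varepsilon_m+n^{-1/4})\big]T_{lm}.$$
If $q_{lm}\le-\delta$, the first two terms in the bracket sum to at most $-2\delta^2$. Otherwise, the factor $\sigma$ in $T_{lm}$ is at most $e^{-\delta n^{1/4}}$. Hence
$$\mathcal LN+2\delta^2N\le C\min\{N,\ N_0N_1+n^{-1/4}N_0^2\}.$$
Integration by parts and concavity give $0=\mathbb E\,\mathcal L\ln(1+N)\le\mathbb E[\mathcal LN/(1+N)]$. Consequently,
$$2\delta^2\,\mathbb E\frac N{1+N}\le C\,\mathbb E\min\{1,\ N_0N_1+n^{-1/4}N_0^2\}\to0.\tag{18}$$

### 5) Comparison with a Poisson process

Fix $t\in\mathbb R$ and $\Lambda\ge2$. For $v\ge0$, put
$$h_v(s)=e^{-v}\sigma(\Lambda(s+v-t)),\qquad F_n(v)=\mathbb E\prod_m\big(1-h_v(s_m)\big).$$
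Then $\partial_vh_v=h_v'-h_v$ and $0\le h_v'\le\Lambda h_v$. Let $\Pi_m$ and $\Pi_{lm}$ denote the product with the indicated factors omitted. We have
$$F_n'(v)=-\sum_m\mathbb E\big[(h_v'-h_v)(s_m)\,\Pi_m\big].$$
Integration by parts gives
$$\mathbb E\Big[\big(h_v(s_m)\mathcal Ls_m+h_v'(s_m)\Gamma(s_m,s_m)\big)\Pi_m\Big]=\sum_{l\ne m}\mathbb E\big[h_v(s_m)h_v'(s_l)\Gamma(s_l,s_m)\Pi_{lm}\big].$$
Sum over $m$ and use (17). Uniformly for $v$ in bounded intervals,
$$F_n'(v)\le\Lambda\,\mathbb E\sum_{l\ne m}h_v(s_l)h_v(s_m)\,\Pi_{lm}\,\Gamma(s_l,s_m)^-+o(1).$$

The sum $\sum_{l\ne m}h_v(s_l)h_v(s_m)\Pi_{lm}$ is at most $2$, because it is twice the probability that exactly two of a family of independent events occur. So the pairs with $q_{lm}>-2\delta$ contribute at most $4\Lambda\delta+o(1)$. Since $h_v(s)\le Ce^{\theta s}$, the other pairs contribute at most $C\,\mathbb E\min(1,N)$, which vanishes by (18). As $\delta$ is arbitrary,
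$$F_n(0)\ge F_n(v)-o(1)\qquad\text{for each fixed }v.\tag{19}$$

The product defining $F_n$ is $\Lambda$-Lipschitz under a common shift of all the $s_m$. Also, $\mathbb E|Z-\tilde Z|$ can be made arbitrarily small, uniformly in $n$. Thus (19) remains true with $Z$ in place of $\tilde Z$ in (16). We make this replacement from now on.

Since $h_v\le e^{-v}$, Jensen's inequality and (14) give, for $v>0$,
$$F_n(v)\ge\exp\Big(-\frac{\sum_m\mathbb Eh_v(s_m)}{1-e^{-v}}\Big)\ge\exp\Big(-\frac{c_\Lambda e^{-t}+o(1)}{1-e^{-v}}\Big),\qquad c_\Lambda=\int\sigma(\Lambda s)e^{-s}\,ds.$$
On the other hand, $F_n(0)\le\mathbb P(\max_ms_m\le t+\eta)+e^{-\Lambda\eta}$ for every $\eta>0$. Let $n$, $v$ and $\Lambda$ tend to infinity in that order, noting that $c_\Lambda\to1$. Since $t$ and $\eta$ are arbitrary,
$$\liminf_n\mathbb P\big(\max_ms_m\le t\big)\ge\exp(-e^{-t}).\tag{20}$$

### 6) Completion of the converse

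The sequence of codebooks in (20) was arbitrary, so the bound is uniform over weighted codebooks in $\mathcal T_n$. It extends to countable codebooks by monotone convergence.

Apply it, conditionally on $U$, to those codewords of our code that lie in $\mathcal T_n$. For $S'=S+\ln\Phi(Z)$, we obtain
$$\limsup_n\mathbb P(S'>t)\le1-\exp(-e^{-t}).$$
By (11), the positive part of $S'$ is uniformly integrable. The Gumbel law has mean $\gamma$, so $\limsup\mathbb ES'\le\gamma$. The central limit theorem and (13) then give $\limsup\mathbb ES\le\gamma-\Delta+2\epsilon$. Letting $\epsilon\to0$ and using (8) proves the lower bound in (6). ∎

## Appendix D: Proof of Theorem 1, Achievability

### 1) A one-shot bound

Consider a joint law with first marginal $P_X^n$ and a positive density $r$ with respect to $P_X^n\times Q^n$. Following [9], let $U$ be a Poisson process $\{(\tau_m,y_m^n)\}$ of intensity $d\tau\times Q^n$, with $\tau>0$. The encoder sends the index $M$ minimizing $\tau_m/r(X^n,y_m^n)$, and the decoder outputs $y_M^n$.

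By the mapping theorem, $(X^n,\hat X^n)$ has the prescribed law. Moreover, $\tau_M=r(X^n,\hat X^n)\,\mathsf E$, where $\mathsf E$ is an independent unit exponential. Recall that $\ln\mathsf E$ has mean $-\gamma$ and variance $\pi^2/6$.

Let $\omega>0$ integrate to one against $d\tau\times Q^n$. Then $\Omega=\sum_m\omega(\tau_m,y_m^n)$ has mean one, so $\mathbb E\ln\Omega\le0$. Using $\omega/\Omega$ as a coding distribution for $M$ gives
$$H(M|U)\le-\mathbb E\ln\omega(\tau_M,\hat X^n).\tag{21}$$

For a product law $(\mu')^n$, let $\tau\omega$ be a Gaussian density in $\ln\tau$. Take its mean to be $\mathbb E[\ln\tau_M|\hat X^n=y^n]$ and its variance to be $\mathbb E\operatorname{Var}(\ln\tau_M|\hat X^n)$. Then
$$H(M|U)\le n\mathbb E_{\mu'}\imath+nD_{KL}(\mu'\|\mu)+\tfrac12\ln\big(2\pi e(nV'+\pi^2/6)\big)-\gamma,\tag{22}$$
where $V'=\mathbb E_{\mu'}\operatorname{Var}_{\mu'}(\imath+\ln\frac{d\mu'}{d\mu}\,|\,\hat X)$. With $\mu'=\mu$, this gives the upper bound in (6) with $1/2$ in place of $\Delta$. We now lower that constant.

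### 2) Choice of a weight

Let $\mathcal H$ be a finite-dimensional space of zero-mean, square-integrable functions of $\hat X$. Let $W\subset L_0^2$ be spanned by $\mathbb E[\jmath|X]$ and the functions $\mathbb E[t|X]$, $t\in\mathcal H$. Under $\mu^n$, let $G$, $T$ and $Z$ be the sums, divided by $\sqrt n$, of $\jmath$ and of orthonormal bases of $\mathcal H$ and $W$, respectively.

In their Gaussian limit $(G_\infty,T_\infty,Z_\infty)$, the pair $(G_\infty,T_\infty)$ is standard normal. Given that it equals $(z,t)$, the vector $Z_\infty$ has mean and covariance
$$w(z,t)=\mathbb E[z\jmath+t\,|\,X]\in W,\qquad\Sigma_{\mathcal H}(u,u)=\|u\|^2-\|\operatorname{proj}_{\mathcal H}u\|^2-\langle u,\jmath\rangle^2.$$
This covariance is positive definite, since $\Sigma_{\mathcal H}\succeq\Sigma$.

Suppose $\nu(dz,dt)=(2\pi)^{-1/2}\psi(z,t)\,\mathsf n_I(t)\,dz\,dt$ is a probability law. Bayes' rule gives
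$$A_\psi(s):=\mathbb E[\psi(G_\infty,T_\infty)|Z_\infty=s]=\int e^{-z^2/2}\,\frac{\mathsf n_{\Sigma_{\mathcal H}}(s-w(z,t))}{\mathsf n_I(s)}\,\nu(dz,dt).\tag{23}$$
We claim that, for every $\epsilon>0$, some $\mathcal H$ and some centered Gaussian $\nu$ give
$$-\mathbb E\ln A_\psi(Z_\infty)<\Delta+\epsilon.\tag{24}$$
Computed from the right side of (23), this expectation is continuous in the covariance of $\nu$. We may therefore use degenerate Gaussians to prove the claim.

Let $\rho_{\mathcal H}u_{\mathcal H}$, with $u_{\mathcal H}$ a unit vector, be the projection of $\jmath$ onto $\{u\in L_0^2:u\perp\mathcal H\}$. If $\rho_{\mathcal H}=0$, the map $t\mapsto w(0,t)$ is onto $W$. Take $z=0$ and give $w$ the covariance $I-\Sigma_{\mathcal H}$. Then (23) equals one, and (24) follows.

Otherwise $u_{\mathcal H}\in W$ and $\langle w(z,t),u_{\mathcal H}\rangle=\rho_{\mathcal H}z$. The map $w$ is onto $W$, so Lemma 3 applies and gives a value $\Delta_W$. As in Appendix B, $\Delta_W\le\rho_{\mathcal H}^2/2$. Let $\mathcal H$ increase through a sequence with dense union. The projections $\rho_{\mathcal H}u_{\mathcal H}$ converge in norm to the projection of $\jmath$ onto $\mathcal N$. This settles the case $\rho=0$.

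If $\rho>0$, then $\xi_W$ is given by (4), restricted to $W$, with $\rho_{\mathcal H}$, $u_{\mathcal H}$ and $\operatorname{proj}_{\mathcal H}$ in place of $\rho$, $u_0$ and $\mathbb E[\cdot|\hat X]$. Pass to a subsequence along which the maximizers converge weakly to some $u$. The inner products converge. The norms of the projections have lower limit at least $\|\mathbb E[u|\hat X]\|$. Hence $\limsup\xi_W\le\xi$, which proves (24).

Choose $0<\zeta<\min(\epsilon,1)$ so that $\mathbb E[\zeta G_\infty^2/(A_\psi(Z_\infty)+\zeta)]<\epsilon$. Then multiply $\psi$ by an even smooth cutoff equal to one on a large ball. By monotone convergence, we obtain an even, smooth, compactly supported $\psi\ge0$ for which $A_1=A_\psi+\zeta$ satisfies
$$-\mathbb E\ln A_1(Z_\infty)+\mathbb E\frac{\zeta G_\infty^2}{2A_1(Z_\infty)}<\Delta+2\epsilon.\tag{25}$$
Put $\psi_1=\psi+\zeta$ and $\psi_2=\psi+\zeta e^{-z^2/2}$.

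### 3) The reweighted code

Form $(G',T')$ from $(G,T)$ by truncating the single-letter functions at $n^{1/4}$ and recentering them. The difference between the two pairs tends to zero in $L^2$. Under $\mu^n$, define
$$\Psi_n=\frac{\psi_1(G',T')}{\mathbb E[\psi_1(G',T')|X^n]}.$$
This weight is bounded above and away from zero, and $\mathbb E[\Psi_n|X^n]=1$.

The conditional mean of $(G,T)$ given $X^n$ is a linear function of $Z$. By the strong law of large numbers, Lindeberg's theorem applies conditionally on almost every source sequence. Therefore
$$\Psi_n-F(G,T,Z)\to0\ \text{ in }L^2,\qquad F(z,t,s)=\psi_1(z,t)/A_1(s).\tag{26}$$
The function $F$ is even and has bounded first and second derivatives.

Apply (21) to the law $\Psi_n\mu^n$, with
$$\omega(\tau,y^n)=\frac{\psi_2(z,T)}{c_n\,\tau\sqrt{2\pi nV}},\qquad z=\frac{\ln\tau-\sum_i\mathbb E_\mu[\imath|\hat X=y_i]}{\sqrt{nV}}.$$
The normalizing constant satisfies $\limsup c_n\le1+\zeta$. At the selected point, $z=G+(\ln\Psi_n+\ln\mathsf E)/\sqrt{nV}$. Since $|\partial_z\ln\psi_2|\le C(1+|z|)$, we get
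$$H(M|U)\le\mathbb E[\Psi_n\imath_n]+\tfrac12\ln(2\pi nV)-\gamma+\zeta+\mathbb E\Big[\Psi_n\ln\frac{\Psi_n}{\psi_2(G,T)}\Big]+o(1),$$
with expectations under $\mu^n$.

By (26) and the uniform integrability of $G^2$, the last expectation converges to its Gaussian counterpart. The log-sum inequality gives $\psi_1\ln(\psi_1/\psi_2)\le\zeta z^2/2$, so that limit is at most the left side of (25). Hence
$$H(M|U)\le\mathbb E[\Psi_n\imath_n]+\tfrac12\ln(2\pi nV)-\gamma+\Delta+3\epsilon+o(1).\tag{27}$$

### 4) Exact single-letter laws

Under $\Psi_n\mu^n$, each pair has law $(1+r_n)\mu$, where $r_n=\mathbb E[\Psi_n|X_1,\hat X_1]-1$ and $\mathbb E[r_n|X_1]=0$. Changing one pair changes $\Psi_n$ by $O(n^{-1/4})$, so $\sup|r_n|\to0$.

We also have $n\|r_n\|^2\to0$. To see this, recall that every symmetric, square-integrable function $\Theta$ of i.i.d. pairs satisfies
$$n\operatorname{Var}(\mathbb E[\Theta|X_1,\hat X_1])\le\operatorname{Var}\Theta.$$
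By (26), it is therefore enough to treat $F(G,T,Z)$ in place of $\Psi_n$. Write $(G,T,Z)=n^{-1/2}\sum_i\mathbf t_i$ and set
$$\bar F_n(v)=\mathbb EF\Big(v+n^{-1/2}\sum_{i\ge2}\mathbf t_i\Big).$$
Since $\nabla F$ is odd, the central limit theorem gives $\nabla\bar F_n(0)\to0$. Thus $\sqrt n\,(\bar F_n(\mathbf t_1/\sqrt n)-\bar F_n(0))$ tends to zero pointwise. It is bounded by $C|\mathbf t_1|$, so it tends to zero in $L^2$, as required.

For large $n$,
$$\mu_n'=\Big(1-\frac{1-\zeta}{\zeta}\,r_n\Big)\mu$$
is a probability law with first marginal $P_X$. It satisfies $nD_{KL}(\mu_n'\|\mu)\le Cn\|r_n\|^2\to0$, and its variance in (22) satisfies $V'\le V+o(1)$.

Let the common randomness select the code in (27) with probability $1-\zeta$, and the code in (22) for $\mu_n'$ with probability $\zeta$. Each pair $(X_i,\hat X_i)$ now has law exactly $\mu$. So (1) holds, and the terms containing $\imath$ average to $nR$. The resulting cost is at most
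$$nR+\tfrac12\ln(2\pi nV)-\gamma+\Delta+4\epsilon+o(1).$$
Letting $\epsilon\to0$ completes the proof of Theorem 1. ∎
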